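\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,times}
\usepackage[authoryear,round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\ind}{\mathrel{\perp\mkern-10mu\perp}}
\newcommand{\wt}{\widetilde}

\title{\textbf{A short proof of identifiability with multiple causes\\ and a binary outcome}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hidden confounder usually prevents identification of causal effects, even
when many treatments share it. Kong, Yang and Wang found an exception: with a
Gaussian one-factor model for the treatments and a binary choice model for the
outcome, the parameters are identifiable, under two side conditions, exactly
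when the outcome's latent error is neither normal nor constant. We give a short
and self-contained proof of their theorem. Its main step identifies a single
number, the coefficient of the confounder, from the outcome regression along a
single line. This step rests on the fact that a function which is continuous at
zero and invariant under a nontrivial dilation is constant. No moments or
smoothness of the error distribution are used.
\end{abstract}

\section{Introduction}

When several treatments share an unobserved confounder, their joint
distribution carries information about it. \citet{wang2019} proposed using this
information for causal inference. \citet{damour2019} showed that it does not
suffice in general, and later work has added auxiliary variables or null
treatments \citep{miao2020}, or has turned to sensitivity analysis
\citep{zheng2021}.

\citet{kong2022} instead restricted the outcome model. For Gaussian treatments
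with one latent factor and a binary outcome, they determined exactly which link
functions give identifiability. Their proof first recovers the coefficients and
the error distribution of a binary choice model up to scale, and then fixes the
scale through a characterization of the normal law. We know of no other proof
for a general link. For particular links, an equivalent question arises in
binary regression with normal Berkson error. The probit model of
\citet{burr1988} is not identifiable when the error variance is unknown, while
the logistic model is \citep{shklyar2015}.

This note gives a simpler proof of the full theorem of \citet{kong2022}. We
keep their decomposition of the confounder, and their idea of iterating a
scaling relation for a characteristic function. Two things change. We aim only
at the coefficient of the confounder, which makes the stage of identification
up to scale unnecessary. We also replace the case analysis and the random series
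in their key lemma by one substitution. Beyond elementary properties of normal
vectors, the only result we use is that a characteristic function determines
its distribution. Numbering and comparisons refer to the arXiv text of their
paper; we have not consulted the journal version or its correction notice.

\section{Framework}

We observe a treatment vector $A\in\mathbb{R}^p$ and an outcome $Y\in\{0,1\}$,
but not the scalar confounder $U$. Write $Y(a)$ for the potential outcome under
treatment $a$, with $Y=Y(A)$. The target is $E\{Y(a)\}$.

\begin{assumption}[Latent ignorability]\label{ass:ign}
$Y(a)\ind A\mid U$ for every $a$.
\end{assumption}

The treatment and outcome models are
\begin{align}
A&=\theta U+\epsilon, & &U\sim\mathcal{N}(0,1),\quad
\epsilon\sim\mathcal{N}(0,D),\quad \epsilon\ind U, \label{eq:A}\\
Y&=1(T\le\alpha+\beta^{\T}A+\gamma U), & &T\ind(A,U). \label{eq:Y}
\end{align}
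Here $D$ is diagonal and positive definite, and $T$ has a known but arbitrary
distribution function $G$. Positivity of $D$ is implicit in \citet{kong2022},
who invert $\Sigma=\mathrm{cov}(A)=\theta\theta^{\T}+D$ and divide by the
conditional standard deviation of $U$ given $A$. As in their paper, Assumption
\ref{ass:ign} enters only through the adjustment formula
\begin{equation}\label{eq:g}
E\{Y(a)\}=E\{G(\alpha+\beta^{\T}a+\gamma U)\}.
\end{equation}

Replacing $(U,\theta,\gamma)$ by $(-U,-\theta,-\gamma)$ merely relabels the
confounder. Since $\gamma\neq0$ will be assumed, we follow \citet{kong2022} and
normalize $\gamma>0$. The parameters are \emph{identifiable} if distinct values
satisfying the stated conditions give distinct laws of $(A,Y)$. We call $T$
\emph{Gaussian} if $T\sim\mathcal{N}(\mu,\tau^2)$ with $\tau\ge0$, so that
constants count as Gaussian.

\section{Identification through a smoothed link}

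The result to be proved is Theorem 1 of \citet{kong2022}.

\begin{theorem}\label{thm:1}
Let Assumption \ref{ass:ign} and models \eqref{eq:A} and \eqref{eq:Y} hold,
together with the following conditions.
\begin{itemize}
\item[(A1)] The vector $\theta$ has three or more nonzero entries, and for some
index $j$ the product $\gamma\theta_j$ is nonzero and of known sign.
\item[(A2)] The function $a\mapsto\pr(Y=1\mid A=a)$ is not constant.
\end{itemize}
Then $(\theta,\Sigma,\alpha,\beta,\gamma)$ is identifiable if and only if $T$
is not Gaussian. In that case $E\{Y(a)\}$ is identifiable for every $a$.
\end{theorem}

We begin by writing the observed regression in a convenient form. Let $\Phi$ be
the standard normal distribution function, and let $Z$ be standard normal and
independent of $T$. For $s>0$, define the smoothed link
\[
H_s(w)=\pr(T+sZ\le w)=\pr(T-sZ\le w)=E\,\Phi\!\left(\frac{w-T}{s}\right).
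\]
The last expression shows that $H_s$ is continuous and strictly increasing,
whatever $G$ may be.

The normal vector $(U,A)$ is nonsingular, being an invertible linear image of
$(U,\epsilon)$. Regressing $U$ on $A$ therefore gives
\[
U=\kappa^{\T}A+\rho Z,\qquad \kappa=\Sigma^{-1}\theta,\qquad
\rho=(1-\theta^{\T}\Sigma^{-1}\theta)^{1/2}>0,
\]
where $Z$ is standard normal and $A$, $Z$, $T$ are independent. Substitution in
\eqref{eq:Y} yields
\begin{equation}\label{eq:reg}
\pr(Y=1\mid A=a)=H_{\gamma\rho}(\alpha+b^{\T}a),\qquad b=\beta+\gamma\kappa.
\end{equation}

The covariances of the treatments determine $\theta$, and with it $\kappa$ and
$\rho$. If $\gamma$ were also known, then \eqref{eq:reg} would be a regression
with a known invertible link, from which $\alpha$ and $b$ could be read off. So
everything turns on $\gamma$, and it is enough to show that an affine change of
argument cannot imitate a change in the amount of smoothing.

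\begin{lemma}\label{lem:1}
Suppose that $T$ is not Gaussian, and let $s,\wt s>0$. If there are real numbers
$c$ and $\lambda$ such that $H_s(w)=H_{\wt s}(c+\lambda w)$ for all
$w\in\mathbb{R}$, then $s=\wt s$.
\end{lemma}

The Appendix proves Theorem \ref{thm:1} and Lemma \ref{lem:1}. Nothing in the
rest of this section is needed for those proofs.

\begin{remark}
For logistic $T$, the equation in Lemma \ref{lem:1} was studied by
\citet[Lemma 4]{shklyar2015}, who also uses strict monotonicity to recover the
coefficients once the variances agree. By inequalities specific to the logistic
law, he proves the stronger statement that the equation has at most three
solutions $w$ when $s\ne\wt s$.
\end{remark}

\begin{remark}
The necessity part of Theorem \ref{thm:1} concerns the parameters as a whole.
For $E\{Y(a)\}$ alone, the two Gaussian cases differ. Let
$T\sim\mathcal{N}(\mu,\tau^2)$ and $z(a)=\Phi^{-1}\{\pr(Y=1\mid A=a)\}$. By
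\eqref{eq:g} and \eqref{eq:reg},
\[
\Phi^{-1}[E\{Y(a)\}]
=\frac{(\tau^2+\gamma^2\rho^2)^{1/2}z(a)-\gamma\kappa^{\T}a}
{(\tau^2+\gamma^2)^{1/2}}.
\]
The proof of Theorem \ref{thm:1} shows that the observed law fixes $\kappa$ and
$\rho$ but is compatible with every $\gamma>0$. If $\tau>0$, the right side has
derivative $-\kappa^{\T}a/\tau$ at $\gamma=0$, so $E\{Y(a)\}$ is not
identifiable whenever $\kappa^{\T}a\neq0$. If $\tau=0$, the right side equals
$\rho z(a)-\kappa^{\T}a$, so $E\{Y(a)\}$ is identifiable although the
parameters are not.
\end{remark}

The same argument handles an observed covariate vector $X$ whose law is not
concentrated on an affine hyperplane. Let Assumption \ref{ass:ign} hold
conditionally on $(U,X)$, let $(U,\epsilon)$ be as in \eqref{eq:A} and
independent of $X$, and suppose that
\begin{equation}\label{eq:X}
A=\theta U+BX+\epsilon,\qquad
\pr(Y=1\mid A,U,X)=G(\alpha+\beta^{\T}A+\gamma U+\eta^{\T}X).
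\end{equation}
Now $\Sigma=\theta\theta^{\T}+D$ is the covariance of $A$ given $X$, and
$U=\kappa^{\T}(A-BX)+\rho Z$ with $Z\ind(A,X)$. Hence
\begin{equation}\label{eq:regX}
\pr(Y=1\mid A=a,X=x)=H_{\gamma\rho}(\alpha+b^{\T}a+d^{\T}x),\qquad
d=\eta-\gamma B^{\T}\kappa.
\end{equation}
In place of (A2) we require the following.
\begin{itemize}
\item[(A2$'$)] The support of $(A,X)$ contains a line on which \eqref{eq:regX}
is not constant.
\end{itemize}

\begin{theorem}\label{thm:2}
In model \eqref{eq:X}, under (A1) and (A2$'$), the parameter
$(\theta,\Sigma,B,\alpha,\beta,\gamma,\eta)$ is identifiable from the law of
$(A,X,Y)$ if and only if $T$ is not Gaussian. In that case $E\{Y(a)\}$ is
identifiable for every $a$.
\end{theorem}

\begin{remark}
Condition (A2$'$) holds if \eqref{eq:regX} depends on $a$, or on a covariate
that has full support given the other covariates. This gives Theorem 2 of
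\citet{kong2022}, stated there without proof, provided their full-support
condition is read conditionally. Full marginal support is not enough. Take
$X_1$ standard normal, $X_1+X_2$ an independent Bernoulli$(1/2)$ variable,
$b=0$ and $d=(1,1)^{\T}$. Then \eqref{eq:regX} takes just two values, and for
any other $\gamma>0$ both can be matched by keeping $b=0$, changing $\alpha$
and rescaling $d$.
\end{remark}

\section{Discussion}

The proof saves work in two places. First, \citet{kong2022} recover in turn the
sign of one coordinate of $b$, the law of a rescaled latent error, and the
ratios of the coordinates of $b$, all before addressing the scale. Here none of
these is needed: one line in treatment space gives $\gamma$, and inverting the
link gives the rest.

Second, their lemma distinguishes equal from unequal normal variances, so as to
write $T$ in law as a multiple of itself plus independent normal noise. It then
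excludes multiples greater than one and passes to the limit in a random series.
In our proof the difference of variances, $v$ in \eqref{eq:cf}, may have either
sign or vanish, because it never has to be the variance of a random variable.
Dividing out an exponential factor leaves the equation $h(t)=h(\lambda t)$,
which treats $\lambda<1$ and $\lambda>1$ alike and yields the normal and the
constant laws together.

Two small difficulties in the original argument also disappear. Its coefficient
ratios are obtained from conditional means, which do not exist for the Cauchy
link. Its example of non-identifiability uses a variance equal, in our notation,
to $(\gamma^2\rho^2-3\tau^2)/4$, which can be negative. Both points are easily
repaired, and neither arises below. The substantive restrictions of the theorem
remain; in particular, it fails for a multivariate confounder \citep{miao2020}.

\section*{Appendix}

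\subsection*{Proof of Theorem \ref{thm:1}}

\emph{Sufficiency.} Suppose that $T$ is not Gaussian. Take two parameter values
that give the same law of $(A,Y)$, and mark the second with tildes.

\medskip\noindent\emph{Step 1: the loadings.} Both values have
$\Sigma=\mathrm{cov}(A)$. Let $j$ be as in (A1), and choose two further indices
$k\neq l$ with $\Sigma_{kl}=\theta_k\theta_l\neq0$. Since $\Sigma$ and
$\theta\theta^{\T}$ agree off the diagonal, we have the classical one-factor
identities \citep[cf.][]{anderson1956}
\[
\theta_j^2=\Sigma_{jk}\Sigma_{jl}/\Sigma_{kl},\qquad
\theta_r=\Sigma_{jr}/\theta_j\quad(r\ne j).
\]
They hold for $\wt\theta$ too, and the sign of $\theta_j$ is known because
$\gamma>0$. Thus $\wt\theta=\theta$, and so $\wt\kappa=\kappa$ and
$\wt\rho=\rho$.

\medskip\noindent\emph{Step 2: the coefficient of the confounder.} By
\eqref{eq:reg},
\begin{equation}\label{eq:same}
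H_{\gamma\rho}(\alpha+b^{\T}a)=H_{\wt\gamma\rho}(\wt\alpha+\wt b^{\T}a).
\end{equation}
This holds for every $a\in\mathbb{R}^p$, because $A$ has a positive density and
both sides are continuous. By (A2), $b\neq0$. Put $a=(w-\alpha)b/(b^{\T}b)$ for
$w\in\mathbb{R}$. The left side becomes $H_{\gamma\rho}(w)$, and the argument on
the right is affine in $w$. Lemma \ref{lem:1} gives $\wt\gamma=\gamma$.

\medskip\noindent\emph{Step 3: the remaining coefficients.} The two sides of
\eqref{eq:same} now involve the same strictly increasing function, so
$\alpha+b^{\T}a=\wt\alpha+\wt b^{\T}a$ for all $a$. Hence $\wt\alpha=\alpha$,
$\wt b=b$ and $\wt\beta=b-\gamma\kappa=\beta$. Formula \eqref{eq:g} then
determines $E\{Y(a)\}$.

\medskip\noindent\emph{Necessity.} If $T\sim\mathcal{N}(\mu,\tau^2)$ with
$\tau\geq0$, then \eqref{eq:reg} reads
\[
\pr(Y=1\mid A=a)
=\Phi\left\{\frac{\alpha-\mu+b^{\T}a}{(\tau^2+\gamma^2\rho^2)^{1/2}}\right\}.
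\]
Keep $\theta$ and $\Sigma$, choose any positive $\wt\gamma\neq\gamma$, and set
\[
\lambda=\left(\frac{\tau^2+\wt\gamma^2\rho^2}{\tau^2+\gamma^2\rho^2}\right)^{1/2},
\qquad \wt\alpha=\mu+\lambda(\alpha-\mu),\qquad
\wt\beta=\lambda b-\wt\gamma\kappa.
\]
The numerator and denominator inside $\Phi$ are both multiplied by $\lambda$.
The law of $(A,Y)$ is therefore unchanged, and (A1) and (A2) still hold, with
the same sign in (A1). So identifiability fails at every parameter value.
\hfill$\square$

\subsection*{Proof of Lemma \ref{lem:1}}

Both links are strictly increasing, so $\lambda>0$. The hypothesis then says
that $T+\wt sZ$ and $c+\lambda(T+sZ)$ have the same distribution function.
Equating their characteristic functions, and writing $\phi(t)=E(e^{itT})$, we get
\begin{equation}\label{eq:cf}
\phi(t)=\phi(\lambda t)\exp(ict-vt^2/2),\qquad v=\lambda^2s^2-\wt s^{\,2}.
\end{equation}

Suppose that $\lambda\ne1$, and put
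\[
h(t)=\phi(t)\exp(-imt+ut^2/2),\qquad m=\frac{c}{1-\lambda},\qquad
u=\frac{v}{1-\lambda^2}.
\]
Since $m-c=\lambda m$ and $u-v=\lambda^2u$, equation \eqref{eq:cf} becomes
$h(t)=h(\lambda t)$. We now use a standard device from characterization problems
\citep[see, e.g.,][]{kagan1973}. We have $h(t)=h(\lambda^nt)$ for every integer
$n$, positive or negative, and $\lambda^n$ can be made arbitrarily small. By
continuity, $h(t)=h(0)=1$. Thus $\phi(t)=\exp(imt-ut^2/2)$, where $u\ge0$
because $|\phi|\le1$. This makes $T$ Gaussian, contrary to assumption.

Hence $\lambda=1$. As $\phi$ is continuous and $\phi(0)=1$, there is a $t\neq0$
with $\phi(t)\ne0$. Taking absolute values in \eqref{eq:cf} at this $t$ gives
$v=0$, that is, $s=\wt s$. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:2}}

Given $X$, the law of $A$ is $\mathcal{N}(BX,\Sigma)$. This determines $\Sigma$,
and also $B$, since $X$ is not concentrated on a hyperplane. Step 1 then
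determines $\theta$, $\kappa$ and $\rho$. For two parameter values with the same
observed law, the functions \eqref{eq:regX} agree by continuity on the support
of $(A,X)$, which is $S=\mathbb{R}^p\times\mathrm{supp}(X)$.

Suppose that $T$ is not Gaussian. On the line in (A2$'$), the affine function
$w=\alpha+b^{\T}a+d^{\T}x$ is not constant, so it parametrizes that line, and
$\wt\alpha+\wt b^{\T}a+\wt d^{\T}x$ is affine in $w$ there. Lemma \ref{lem:1}
gives $\wt\gamma=\gamma$. By strict monotonicity the two affine functions agree
on $S$. As $S$ lies in no affine hyperplane, their coefficients agree. This
determines $\alpha$, $\beta$ and $\eta$, and hence
$E\{Y(a)\}=E\{H_\gamma(\alpha+\beta^{\T}a+\eta^{\T}X)\}$.

If $T$ is Gaussian, use the construction in the necessity part of Theorem
\ref{thm:1}, keeping $B$ and setting $\wt\eta=\lambda d+\wt\gamma B^{\T}\kappa$.
Then $\wt d=\lambda d$, so \eqref{eq:regX} is unchanged. \hfill$\square$

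\begin{thebibliography}{99}

\bibitem[Anderson and Rubin(1956)]{anderson1956}
Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis.
\emph{Proc. Third Berkeley Symp. Math. Statist. Probab.} \textbf{5}, 111--150.

\bibitem[Burr(1988)]{burr1988}
Burr, D. (1988). On errors-in-variables in binary regression: Berkson case.
\emph{J. Am. Statist. Assoc.} \textbf{83}, 739--743.

\bibitem[D'Amour(2019)]{damour2019}
D'Amour, A. (2019). On multi-cause causal inference with unobserved confounding:
counterexamples, impossibility, and alternatives. arXiv:1902.10286.

\bibitem[Kagan et~al.(1973)]{kagan1973}
Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973).
\emph{Characterization Problems in Mathematical Statistics}. New York: Wiley.

\bibitem[Kong et~al.(2022)]{kong2022}
Kong, D., Yang, S. and Wang, L. (2022). Identifiability of causal effects with
multiple causes and a binary outcome. \emph{Biometrika} \textbf{109}, 265--272;
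correction, \textbf{109}, 567. arXiv:1907.13323.

\bibitem[Miao et~al.(2020)]{miao2020}
Miao, W., Hu, W., Ogburn, E. L. and Zhou, X. (2020). Identifying effects of
multiple treatments in the presence of unmeasured confounding. arXiv:2011.04504.

\bibitem[Shklyar(2015)]{shklyar2015}
Shklyar, S. (2015). Identifiability of logistic regression with homoscedastic
error: Berkson model. \emph{Mod. Stoch. Theory Appl.} \textbf{2}, 131--146.

\bibitem[Wang and Blei(2019)]{wang2019}
Wang, Y. and Blei, D. M. (2019). The blessings of multiple causes.
\emph{J. Am. Statist. Assoc.} \textbf{114}, 1574--1596.

\bibitem[Zheng et~al.(2021)]{zheng2021}
Zheng, J., D'Amour, A. and Franks, A. (2021). Copula-based sensitivity analysis
for multi-treatment causal inference with unobserved confounding.
arXiv:2102.09412.

\end{thebibliography}

\end{document}
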